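# The Receptive Field of Differential Operators on Implicit Neural Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

INSP-Net filters an implicit neural representation (INR) by combining its derivatives at the query point. It rests on a theorem of Xu et al., which says that polynomials in the gradient approximate convolution on integrable, band-limited signals. That theorem gives no rate and does not cover the sinusoidal networks (SIRENs) to which the method is applied. We prove a sharp version for deep SIRENs with bounded weight norms and arbitrary width. Derivatives of order at most $K$ determine such a network on a ball whose radius we identify, including the leading constant. The radius is $(\log K)^2/(\pi\Omega)$ for two sine layers and $2\log K\,\log_{L-1}K/(\pi\Omega)$ for $L\ge3$ sine layers. Here $\Omega$ bounds the input frequencies and $\log_j$ is the iterated logarithm. The best error for a nonnegative kernel is governed by its mass outside this ball. A linear differential operator attains the best error, and the lower bound holds for every nonlinear fusion function. We deduce matching rates for Gaussian, heavy-tailed and compactly supported filters, and universal approximation for continuous frequency responses.

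## 1 Introduction

An INR stores a signal in the weights of a coordinate network. Xu et al. [1] proposed to process it without decoding, by feeding its derivatives into a fusion function. Their main theorem (Theorem 2 of [1]) states that a convolution with continuous frequency response is a uniform limit of operators $p(\nabla)$, with $p$ a real polynomial. Its proof applies to integrable signals whose spectra lie in a fixed compact set and are bounded in $L^1$.

This leaves two gaps. First, the experiments in [1] use SIRENs [2], which do not meet these hypotheses. A nonzero SIREN is almost periodic, hence not integrable, and even $\sin(\sin x)$ has infinitely many harmonics. Second, the theorem does not say how many derivatives are needed. Nsampi et al. [3] later found experimentally that the method handles only very small kernels.

We therefore ask: *how far from a point can one see with $K$ derivatives of a deep INR?* With one sine layer, Taylor's formula reaches a distance proportional to $K$. We show that with two or more layers the distance is only polylogarithmic in $K$, whatever the fusion function.

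The contributions are as follows.

- We determine the receptive field of order-$K$ processing at every depth $L\ge2$, with its exact leading constant (Theorem 1). The lower bound is witnessed by SIRENs of width $K+3$.
- We find the exact asymptotics of the $K$-th root of the error for every nonnegative compactly supported kernel (Theorem 2).
- We extend the theorem of [1] to deep SIRENs, with a rate of optimal order for Hölder frequency responses (Theorem 3). The upper bound of Theorem 1 also extends to nonlinear operators such as CNNs (Corollary 4).

## 2 Preliminaries: Sinusoidal Implicit Neural Representation

A SIREN with $L$ sine layers is a function $\Phi:\mathbb R^m\to\mathbb R$ of the form

$$\Phi(\mathbf x)=\mathbf a^\top(\phi_L\circ\cdots\circ\phi_1)(\mathbf x),\qquad \phi_\ell(\mathbf u)=\sin(\mathbf W_\ell\mathbf u+\mathbf b_\ell).$$

Fix $L\ge2$ and $\Omega,B>0$. Let $\mathcal S$ be the set of SIRENs such that

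- the rows of $\mathbf W_1$ have Euclidean norm at most $\Omega$;
- the rows of $\mathbf W_2,\dots,\mathbf W_L$ have $\ell^1$ norm at most $B$;
- $\|\mathbf a\|_1\le1$.

Widths and biases are unrestricted. Every SIREN with $L$ sine layers is a multiple of a member of such a class. The class is symmetric and shift-invariant, and $|\Phi|\le1$ on it. It is also convex, since networks can be placed side by side.

A *kernel* is a real measure $g$ of total variation at most $1$. We write

$$g\star\Phi(\mathbf x)=\int\Phi(\mathbf x-\mathbf y)\,dg(\mathbf y),\qquad \tau_g(r)=|g|(\{|\mathbf y|>r\}).$$

Each $\Phi\in\mathcal S$ equals $\int e^{i\boldsymbol\xi\cdot\mathbf x}d\mu_\Phi(\boldsymbol\xi)$ for a measure $\mu_\Phi$ with all exponential moments (Lemma A.2). A *frequency response* is a continuous function $H$ with $H(-\boldsymbol\xi)=\overline{H(\boldsymbol\xi)}$ and at most exponential growth. It defines the filter

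$$T_H\Phi(\mathbf x)=\int H(\boldsymbol\xi)e^{i\boldsymbol\xi\cdot\mathbf x}d\mu_\Phi(\boldsymbol\xi).$$

The $j$-fold iterates of $\log$ and $\exp$ are $\log_j$ and $\exp_j$, with $\log_0t=\exp_0t=t$. The symbol $\sim$ means that the ratio tends to $1$.

## 3 Sharp Approximation via Differential Operators

### 3.1 Computational Paradigm

The *$K$-jet* $\nabla^{\le K}\Phi(\mathbf x)$ lists all partial derivatives of $\Phi$ of order at most $K$. An INSP-Net of order $K$ outputs $\Pi(\nabla^{\le K}\Phi(\mathbf x))$ for a fusion function $\Pi$. Linear $\Pi$ give the operators $p(\nabla)$ with $\deg p\le K$. The best error for an operator $T$ is

$$E_K(T)=\inf_\Pi\ \sup_{\Phi\in\mathcal S}\ \sup_{\mathbf x\in\mathbb R^m}\big|T\Phi(\mathbf x)-\Pi(\nabla^{\le K}\Phi(\mathbf x))\big|,$$

where $\Pi$ ranges over all functions. We write $E_K(g)$ when $T\Phi=g\star\Phi$. For linear shift-equivariant $T$, the infimum is attained by some $p(\nabla)$ (Lemma A.1).

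### 3.2 Theoretical Analysis

**Receptive Field.** Define

$$R_K=\begin{cases}\dfrac{(\log K)^2}{\pi\Omega},&L=2,\\[2ex]\dfrac{2\log K\,\log_{L-1}K}{\pi\Omega},&L\ge3.\end{cases}$$

**Theorem 1.** *Let $0<\epsilon<1$. There are $c>0$ and $K_0$, depending only on $m,L,\Omega,B,\epsilon$, such that the following hold for every $K\ge K_0$ and every kernel $g$.*

1. *There is a real polynomial $p$ of degree at most $K$ such that, for all $\Phi\in\mathcal S$,*
$$\sup_{\mathbf x}|g\star\Phi(\mathbf x)-p(\nabla)\Phi(\mathbf x)|\le\tau_g\big((1-\epsilon)R_K\big)+e^{-K^{\epsilon/2}}.$$
2. *If $g\ge0$, then for every function $\Pi$ there is $\Phi\in\mathcal S$, with all widths at most $K+3$, such that*
$$|g\star\Phi(0)-\Pi(\nabla^{\le K}\Phi(0))|\ge c\,\tau_g\big((1+\epsilon)R_K\big)-e^{-K}.$$
*If $\Pi$ is linear, $\Phi$ can be taken of width one.*

The proof is in Appendix A. Taking $g$ to be a point mass shows that the transition is sharp. The jet at $0$ predicts $\Phi(\mathbf y)$ with error $e^{-K^{\epsilon/2}}$ when $|\mathbf y|\le(1-\epsilon)R_K$. When $|\mathbf y|>(1+\epsilon)R_K$, every prediction has a worst-case error bounded away from zero. The radius depends on neither the dimension nor the bound $B$.

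The upper bound propagates smallness from a zero of high order through a strip, and for $L=2$ through a parabolic region. For the lower bound, we first show that all entire functions of suitable growth are averages of SIRENs. We then construct such a function with zero jet which rises to constant height at distance $(1+\epsilon)R_K$.

**Compactly Supported Kernels.** Once the support of $g$ lies inside the receptive field, the tail term vanishes and a finer law takes over.

**Theorem 2.** *Let $g\ge0$ be a nonzero compactly supported kernel, and suppose $r=\max\{|\mathbf y|:\mathbf y\in\operatorname{supp}g\}>0$. Then*

$$\lim_{K\to\infty}\ (\log_{L-1}K)\;E_K(g)^{1/K}=\frac{\pi\Omega r}{4}.$$

*For signed kernels, the upper limit is at most $\pi\Omega r/4$.*

The proof is in Appendix B.

**Universal Approximation.** Let $\omega(H,t)=\sup_{|\boldsymbol\xi-\boldsymbol\xi'|\le t}|H(\boldsymbol\xi)-H(\boldsymbol\xi')|$.

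**Theorem 3.** *For every frequency response $H$, we have $E_K(T_H)\to0$. If $H$ is bounded, then for $K\ge K_0$,*

$$E_K(T_H)\le C\,\omega(H,1/R_K)+\|H\|_\infty\,e^{-K^{1/5}},$$

*where $C$ and $K_0$ do not depend on $H$.*

Appendix C gives the proof and derives the band-limited theorem of [1] from it. Section 5 shows that the order of the bound is attained for every Hölder exponent in $(0,1]$.

### 3.3 Consequences for CNNs on Implicit Neural Representations

Consider a stack of $D$ differential layers of order $k$ with smooth pointwise activations, as in the INSP-ConvNet of [1]. Its output is a function of the $Dk$-jet. The lower bounds therefore apply to it with $K=Dk$. In the other direction, the upper bound of Theorem 1 extends to nonlinear targets.

**Corollary 4.** *Let $T$ be shift-equivariant on $\mathcal S$. Suppose that $|T\Phi(0)-T\Psi(0)|\le\int|\Phi-\Psi|\,dg$ for a kernel $g\ge0$ and all $\Phi,\Psi\in\mathcal S$. For $K\ge K_0$, a Lipschitz fusion function approximates $T$ with error at most $\tau_g((1-\epsilon)R_K)+e^{-K^{\epsilon/2}}$.*

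After rescaling, the hypothesis holds for every CNN with integrable kernels and Lipschitz activations. Since the jets form a bounded set, an MLP can replace the fusion function with arbitrarily small extra error [16].

For nonlinear $\Pi$, the width in Theorem 1(2) has to grow with $K$.

**Proposition 5.** *Fix the depth and the widths. There is a finite $K$ such that every shift-equivariant operator on these SIRENs is exactly of the form $\Pi(\nabla^{\le K}\Phi)$ for some function $\Pi$.*

Thus at fixed width a nonlinear fusion function can be exact, while linear ones still obey the lower bound of Theorem 1. Both statements above are proved in Appendix D.

## 4 Related Work

### 4.1 Filtering Implicit Fields

The closest result is the theorem of Xu et al. [1]. Nsampi et al. [3] reach large kernels by training repeated antiderivatives, which falls outside the model of Section 3.1. For band-limited signals, expansions in derivatives at one point are studied under the name of chromatic derivatives [6]. We know of no earlier rate or lower bound for INSP-Net on deep SIRENs.

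### 4.2 Spectra of Sinusoidal Networks

Yüce et al. [4] and Novello et al. [5] expand SIRENs into harmonics with Bessel coefficients, and [5] bounds these coefficients from above. Lemma A.4 uses the same expansion in the opposite direction: it isolates one harmonic by averaging over the biases.

### 4.3 Weighted Polynomial Approximation and Optimal Recovery

On the Fourier side, our problem is related to Bernstein's weighted approximation problem [7], with weight $e^{-Q}$ and $Q(\xi)\approx|\xi|\log_{L-1}|\xi|$. The order of magnitude of $R_K$ is that of the integral $\int_1^{Q^{-1}(K)}Q(t)t^{-2}dt$. Mergelyan [8] and Kononova [9] showed that this integral gives the logarithm of the approximation error for the Cauchy kernel, up to constant factors. Ganzburg [17] proved sharp limit theorems for weights whose exponent grows at least like a power $|\xi|^{1+\delta}$.

Bizeul and Klartag [10] treat the weight $e^{-|\xi|}$ through the conformal map between a strip and a disc. Koehler and Wu [11] derive rates from zeros of high order. Our strip estimate (2) is of this standard type. What we add is the sharp constant at every depth, and extremal signals that are themselves SIRENs.

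Lemma A.1 is Smolyak's lemma from optimal recovery [12]. Lemma A.6 is a Paley–Wiener estimate. Lemma A.7 uses the classical device of exponentiating an entire function that is large only in a thin region. Corollary 4 is in the spirit of fading-memory approximation [13], and Proposition 5 uses a Noetherian argument familiar from observability theory [14].

## 5 Examples

**Gaussian Blur.** For the Gaussian of standard deviation $\sigma$, we have $-\log\tau_g(r)\sim r^2/(2\sigma^2)$. The additive terms in Theorem 1 are negligible, so

$$\log\frac1{E_K(g)}\sim\frac{R_K^2}{2\sigma^2}.$$

For $L=2$, the least order that gives accuracy $\eta\to0$ therefore satisfies $\log K\sim(2\pi^2\Omega^2\sigma^2\log(1/\eta))^{1/4}$. This order exceeds every power of $\log(1/\eta)$. For band-limited signals, $K=O(\log(1/\eta))$ suffices by Taylor expansion of the response.

**Heavy-Tailed Blur.** For $0<\alpha<2$, the response $e^{-|\boldsymbol\xi|^\alpha}$ belongs to the isotropic stable law, whose tail is of order $r^{-\alpha}$. Hence $E_K\asymp R_K^{-\alpha}$. For $\alpha\le1$ this matches Theorem 3. For the Poisson kernel and $L=2$, accuracy $\eta$ needs $K=\exp(\Theta(\eta^{-1/2}))$.

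**Box Blur.** For the average over $[-\rho,\rho]^m$, Theorem 2 gives $E_K^{1/K}\sim\pi\Omega\rho\sqrt m/(4\log_{L-1}K)$.

## 6 Conclusion

**Contribution.** Convolution on deep SIRENs can be approximated by differential operators, and we have determined the derivative order that this requires. The receptive field is polylogarithmic in the order. A nonlinear fusion function cannot enlarge it uniformly in the width.

**Limitations.** The results are worst-case and asymptotic, and $K_0$ is far above the orders used in practice. The lower bounds assume $g\ge0$. We assume exact derivatives and do not bound the coefficients of $p$. Proposition 5 gives neither an explicit order nor a stable $\Pi$.

## A Proof of Theorem 1

In all appendices we rescale so that $\Omega=1$, and $K$ is sufficiently large. The constants $C,c>0$ may change from line to line and never depend on $K$. We write $z=x+iy$, and $\gamma_\sigma$ is the centered Gaussian density on $\mathbb R$ with variance $\sigma^2$. We use the elementary inequality

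$$\exp_j(t+t')\ge\exp_j(t)+t'\qquad(t,t'\ge0).\tag{1}$$

Let $\mathcal S_K$ be the set of $\Phi\in\mathcal S$ with $\nabla^{\le K}\Phi(0)=0$. Let $\mathcal X$ be the span of $\mathcal S$, normed by the Minkowski functional $\|\cdot\|$ of $\mathcal S$. This norm dominates the supremum norm.

### A.1 Upper Bound

**Lemma A.1.** *Let $T$ be real, linear and shift-equivariant, with $T\Phi(0)$ bounded on $\mathcal S$. Then $E_K(T)=\sup_{\Phi\in\mathcal S_K}|T\Phi(0)|$, and a linear $\Pi$ attains this value.*

*Proof.* If $\Phi\in\mathcal S_K$, then $\Phi$ and $-\Phi$ have the same jet at $0$. So any $\Pi$ has error at least $|T\Phi(0)|$ on one of them.

Conversely, restrict $\Phi\mapsto T\Phi(0)$ to the subspace of $\mathcal X$ with zero jet. Its norm there is the stated supremum. By Hahn–Banach it has an extension $\ell$ to $\mathcal X$ with the same norm. The functional $T\Phi(0)-\ell(\Phi)$ vanishes when the jet does, so it equals $p(\nabla)\Phi(0)$ for a real $p$ of degree at most $K$. Shift invariance carries the estimate to every $\mathbf x$. ∎

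**Lemma A.2.** *Let $\Phi\in\mathcal S$.*

1. *For each $t\ge0$, $\int e^{t|\boldsymbol\xi|}d|\mu_\Phi|\le C_t$. In particular, each derivative is bounded uniformly over $\mathcal S$.*
2. *For a unit vector $\mathbf e$, the function $f(z)=\Phi(z\mathbf e)$ is entire, and $\log|f(z)|\le M_L(|y|)$. Here $M_1(y)=y$ and $M_{\ell+1}=B\sinh M_\ell$. Moreover, $M_L(y)\le\exp_{L-1}(y+C_0)$ with $C_0=(L-1)\log^+B$.*

*Proof.* The norm $\|u\|_t=\int e^{t|\boldsymbol\xi|}d|\mu_u|$ is a Banach algebra norm. First-layer neurons have norm at most $e^t$, and $\|\sin(u+b)\|_t\le e^{\|u\|_t}$ for real $b$. Part 1 follows by induction on the layer.

For part 2, use $|\operatorname{Im}\sin w|\le\sinh|\operatorname{Im}w|$ and $|\sin w|\le e^{|\operatorname{Im}w|}$. By induction, the pre-activations of layer $\ell$ have imaginary part at most $M_\ell(|y|)$ in absolute value. The bound on $M_L$ follows from (1). ∎

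**Lemma A.3.** *If $\Phi\in\mathcal S_K$ and $|\mathbf x|\le(1-\epsilon)R_K$, then $|\Phi(\mathbf x)|\le e^{-K^{\epsilon/2}}$.*

*Proof.* Let $f(z)=\Phi(z\mathbf e)$. It suffices to bound $f(x)$ for $0<x\le(1-\epsilon)R_K$. The function $\tanh(\pi z/4h)$ maps the strip $|y|<h$ conformally onto the unit disc. Since $f$ vanishes to order at least $K$ at $0$, the Schwarz lemma gives, for every $h>0$,

$$|f(z)|\le e^{M_L(h)}\,|\tanh(\pi z/4h)|^K\qquad(|y|<h).\tag{2}$$

*Case $L\ge3$.* Take $h=\log_{L-1}(K^{\epsilon/4})-C_0$. Then $M_L(h)\le K^{\epsilon/4}$, and $h\sim\log_{L-1}K$ because $L\ge3$. Hence $\pi x/2h\le(1-\epsilon/2)\log K$. Since $\tanh t\le\exp(-2e^{-2t})$ for $t\ge0$,

$$\log|f(x)|\le K^{\epsilon/4}-2K^{\epsilon/2}\le-K^{\epsilon/2}.$$

*Case $L=2$.* Fix $\eta\in(0,1)$ with $(1-\eta)^4/(1+\eta)>1-\epsilon/2$. Put $h=(1-\eta)\log K$ and $Y=(1-\eta)h$. For $|y|\le Y$ we have $|\tanh(\pi iy/4h)|\le\tan((1-\eta)\pi/4)<1$. So (2) gives

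$$\log|f(iy)|\le BK^{1-\eta}-cK\qquad(|y|\le Y).\tag{3}$$

Let $\beta=(1+\eta)\pi/2$ and $\rho=(Y^2-\beta^2)/(2\beta)$. Then $\rho\ge(1-\epsilon/2)R_K$. Define $\zeta=a+ib$, with $a\ge0$, by $\zeta^2=2\beta(\rho-z)$. Thus

$$a^2-b^2=2\beta(\rho-x),\qquad a|b|=\beta|y|.$$

The quantities $a$ and $|b|$ are continuous in $z$. The open set $D=\{x>0,\ |b|<\beta\}$ contains $(0,\rho]$. On its closure $|y|\le a\le Y$, so $D$ is bounded.

Since $\cosh\zeta$ is entire in $z$, the function $v=\cosh a\cos b$ is harmonic. Put $A=B/|\cos\beta|$, and consider the subharmonic function $\log|f|+Av$ on $\partial D$.

- Where $|b|=\beta$, we have $a=|y|$, and the function is at most $B\sinh|y|-B\cosh|y|\le0$.
- Where $x=0$, it is at most $BK^{1-\eta}-cK+AK^{(1-\eta)^2}\le0$, by (3).

The maximum principle gives $\log|f(x)|\le-A\cosh\sqrt{2\beta(\rho-x)}$ on $(0,\rho]$. For $x\le(1-\epsilon)R_K$ we have $2\beta(\rho-x)\ge\frac\epsilon2(\log K)^2$. Hence $\log|f(x)|\le-\frac A2K^{\sqrt{\epsilon/2}}\le-K^{\epsilon/2}$. ∎

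*Proof of Theorem 1(1).* For $\Phi\in\mathcal S_K$, split the integral $g\star\Phi(0)$ at radius $(1-\epsilon)R_K$. Use Lemma A.3 inside and $|\Phi|\le1$ outside. Then apply Lemma A.1. ∎

### A.2 Entire Functions as Averages of SIRENs

We now work on the real line. A *chain* is a width-one member of $\mathcal S$ with scalar input. Put

$$\lambda_j(t)=\log_j\max(t,\exp_j1),\qquad Q(\xi)=|\xi|\,\lambda_{L-1}(|\xi|).$$

Each $\lambda_j$ is nondecreasing and $1$-Lipschitz on $[0,\infty)$. It satisfies $1\le\lambda_j(t)\le\max(t,1)$ and $\log\lambda_j\le\lambda_{j+1}$.

**Lemma A.4.** *There is $C_1>0$ such that, for all real $\xi$ and $\varphi$, the function $\cos(\xi x+\varphi)$ is an integral of chains against a signed measure of total variation at most*

$$w(\xi):=\exp\big(Q(\xi)+C_1(1+|\xi|)\big).$$

*Proof.* Let $\beta=\min(B,1/2)$ and $n_1=\max(1,\lceil|\xi|\rceil)$. Define

$$n_{\ell+1}=\lceil n_\ell/\lambda_{L-1-\ell}(n_\ell)\rceil\qquad(1\le\ell<L).$$

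Then $n_1\ge\dots\ge n_L=1$. Consider the chains

$$u_1=\xi x/n_1,\qquad u_{\ell+1}=\beta\sin(u_\ell+\theta_\ell),\qquad\Psi_\theta=\sin(u_L+\theta_L),$$

with $\theta$ uniform on $[0,2\pi]^L$. Average over $\theta_L,\theta_{L-1},\dots,\theta_1$ in this order, using $e^{is\sin t}=\sum_nJ_n(s)e^{int}$. This gives

$$\mathbb E\big[\Psi_\theta(x)\,e^{-i\sum_\ell n_\ell\theta_\ell}\big]=\frac P{2i}\,e^{i\xi x},\qquad P=\prod_{\ell=1}^{L-1}J_{n_\ell}(\beta n_{\ell+1}).$$

Once we know that $P>0$, it follows that

$$\cos(\xi x+\varphi)=\frac2P\,\mathbb E\Big[\Psi_\theta(x)\sin\Big(\sum_\ell n_\ell\theta_\ell-\varphi\Big)\Big].$$

To bound $P$, we use three facts about the positive zeros $j_{n,k}$ of $J_n$ [15, Chapter XV]:

$$J_n(s)=\frac{(s/2)^n}{n!}\prod_k\Big(1-\frac{s^2}{j_{n,k}^2}\Big),\qquad j_{n,k}>n,\qquad\sum_kj_{n,k}^{-2}=\frac1{4(n+1)}.$$

Let $0<s\le n/2$. Since $1-t\ge e^{-2t}$ on $[0,1/4]$, the product is at least $e^{-n/8}$. Hence $J_n(s)\ge(s/3n)^n$. Therefore $P>0$, and

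$$\log\frac1P\le\sum_{\ell=1}^{L-1}n_\ell\log\frac{3n_\ell}{\beta n_{\ell+1}}\le\sum_{\ell=1}^{L-1}n_\ell\big(\lambda_{L-\ell}(n_\ell)+C\big).$$

For $\ell\ge2$ we have $n_\ell\le2n_{\ell-1}/\lambda_{L-\ell}(n_{\ell-1})$, so $n_\ell\lambda_{L-\ell}(n_\ell)\le2n_1$. For $\ell=1$ we have $n_1\lambda_{L-1}(n_1)\le Q(\xi)+2|\xi|+2$. The claim follows. ∎

For $f(x)=\int e^{i\xi x}d\mu_f(\xi)$, define $\|f\|_*=\int w\,d|\mu_f|$. Note that $\|f\|_\infty\le\|f\|_*$.

**Lemma A.5.** *Let $f$ be real, with $\|f\|_*\le1$ and $f^{(k)}(0)=0$ for $0\le k\le K$. Let $g$ be a kernel and $\mathbf e$ a unit vector. Then there is $\Phi\in\mathcal S_K$, a convex combination of $K+3$ width-one members of $\mathcal S$, with*

$$g\star\Phi(0)=\int f(\mathbf e\cdot\mathbf y)\,dg(\mathbf y).$$

*Proof.* Since $f$ is real, $f(x)=\int\cos(\xi x+\varphi(\xi))\,d|\mu_f|(\xi)$ for a measurable phase $\varphi$. Apply Lemma A.4, and absorb signs and total mass into the output weight. This writes $f=\mathbb E\Psi$ for a random chain $\Psi$.

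By Lemma A.2 we may differentiate under the expectation. So the bounded random vector

$$\Big(\Psi(0),\dots,\Psi^{(K)}(0),\ \int\Psi(\mathbf e\cdot\mathbf y)\,dg\Big)\in\mathbb R^{K+2}$$

has mean $(0,\dots,0,\int f(\mathbf e\cdot\mathbf y)\,dg)$. In finite dimension, the mean of a random vector lies in the convex hull of its range. By Carathéodory's theorem, this mean is a convex combination of $K+3$ values, coming from chains $\Psi_j$ with weights $t_j$. Take $\Phi(\mathbf x)=\sum_jt_j\Psi_j(-\mathbf e\cdot\mathbf x)$. ∎

Put $C_2=C_1+2$ and

$$G(y)=\exp_{L-1}(|y|-C_2).$$

Since $G(y)\ge e^{|y|-C_2}$, every fixed polynomial in $|y|$ is at most $G(y)/2+C$.

**Lemma A.6.** *Let $v$ be entire, with $\int|v(x+iy)|\,dx\le Ae^{G(y)}$ for all $y$. Then $\|v\|_*\le CA$. Moreover, for $N\ge1$,*

$$\|v\|_*\le e^{CN^2}\|v\|_{L^1(\mathbb R)}+CAe^{-N}.$$

*Proof.* Let $\hat v(\xi)=\frac1{2\pi}\int v(x)e^{-i\xi x}dx$. We may shift the line of integration, because by Fubini's theorem the vertical sides vanish along a sequence of rectangles. Hence $|\hat v(\xi)|\le A\exp(G(y)-|\xi|y)$ for every $y\ge0$.

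Take $y=\lambda_{L-1}(|\xi|)+C_2$. Then $G(y)\le|\xi|+C$, so $w(\xi)|\hat v(\xi)|\le CAe^{-|\xi|}$. Integrating proves the first claim. For the second, use this bound on $|\xi|>N$, and use $|\hat v|\le\|v\|_{L^1}$ on $|\xi|\le N$. ∎

### A.3 Lower Bound

Write $\Lambda=\log K$.

**Lemma A.7.** *There are a number $r\sim R_K$ and an entire function $F$ with the following properties.*

1. *$0<F\le2e$ on $\mathbb R$, and $|F(z)|\le2e^{-K\Lambda^2}$ for $|z|\le1$.*
2. *$|F(x)-1|\le Ce^{-\sqrt\Lambda/2}$ for real $|x|\ge r$, and $\int_{|x|\ge r}|F-1|\,dx\le Ce^{-\sqrt\Lambda/4}$.*
3. *$\int|F(x+iy)-1|\,dx\le C\Lambda^4(1+y^2)e^{G(y)/2}$ for all $y$.*

*Proof.* **Parameters.** Let

$$(s,h)=\begin{cases}(1,\ \sqrt\Lambda),&L=2,\\(\Lambda,\ \log_{L-2}\Lambda+C_2),&L\ge3.\end{cases}$$

In both cases $\sqrt\Lambda\le sh\le\Lambda^2/2$. We claim that

$$e^{s(|y|-h)}\le1+G(y)/2.\tag{4}$$

This is clear if $L=2$ or $|y|\le h$. If $L\ge3$ and $|y|=h+t$ with $t\ge0$, then (1) gives $\log G(y)\ge\Lambda e^t\ge\Lambda t+\log2$, which proves (4).

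Define $a_0$, $\rho$ and $r$ by

$$a_0=sh+\Lambda+\sqrt\Lambda,\qquad\pi s\rho=a_0^2,\qquad\pi s(\rho-r)=\big(sh-\tfrac12\sqrt\Lambda\big)^2.$$

Then $s\le a_0\le\Lambda^2$, $a_0/s\to\infty$ and $\rho\le\Lambda^4$. Also

$$r=\frac{(\Lambda+\frac32\sqrt\Lambda)(2sh+\Lambda+\frac12\sqrt\Lambda)}{\pi s}\sim R_K.$$

**Construction.** Let

$$U(\zeta)=\Big(\frac{\sinh(\zeta/4)}{\zeta/4}\Big)^4=\mathbb E\cosh(\vartheta\zeta),$$

where $\vartheta$ is the average of four independent uniform variables on $[-1,1]$. For $a\ge0$ we have $\operatorname{Re}U(a+ib)=\mathbb E[\cosh(\vartheta a)\cos(\vartheta b)]$. Consequently

$$|U(a+ib)|\le e^a,\qquad\operatorname{Re}U(a+ib)\ge0\ \text{ if }|b|\le\tfrac\pi2,\tag{5}$$

$$\operatorname{Re}U(a+ib)\ge\tfrac12U(a)\ge\frac{c\,e^a}{(1+a)^4}\ \text{ if }|b|\le1.\tag{6}$$

Define $\zeta=a+ib$, with $a\ge0$, by $\zeta^2=\pi s(\rho-z)$. Thus

$$a^2-b^2=\pi s(\rho-x),\qquad2a|b|=\pi s|y|.$$

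Set

$$\psi(z)=e^{-sh}U(\zeta),\qquad V=e^{-\psi},\qquad F(z)=V(z)+V(-z).$$

These functions are entire because $U$ is even, and they are real on $\mathbb R$.

**Global bound.** If $|b|\le\pi/2$, then $\operatorname{Re}\psi\ge0$ by (5). Otherwise $a\le s|y|$, so $|\psi|\le e^{s(|y|-h)}$. With (4), we obtain

$$\log|V(z)|\le e^{s(|y|-h)}\le1+G(y)/2.\tag{7}$$

In particular, $0<V\le e$ on $\mathbb R$.

**Smallness.** Suppose $|z|\le1$, or $z$ is real and negative. Then $a^2\ge a_0^2-\pi s$, so $a\ge a_0-\pi$. Also $|b|\le\pi s/(2a)\le1$. Since $U$ increases on $[0,\infty)$, (6) gives

$$\operatorname{Re}\psi(z)\ge c\,\Lambda^{-8}e^{\Lambda+\sqrt\Lambda}\ge K\Lambda^2.\tag{8}$$

This completes the proof of property 1.

**Tails.** Let $X=|x-\rho|$, and suppose $X\ge\Lambda^4+sy^2$. Then $\max(a,|b|)\ge\sqrt{\pi sX}$, so $\min(a,|b|)\le\sqrt\pi/2<1$.

- If $x>\rho$, then $a\le1$, and $|\psi|\le C|\zeta|^{-4}\le CX^{-2}$.
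- If $x<\rho$, then $|b|\le1$ and $a\ge\sqrt X\ge2sh$. By (6), $\operatorname{Re}\psi\ge ce^{a/2}(1+a)^{-4}\ge cX$.

In this range $x>\rho$ is equivalent to $x>0$. Hence

$$|V(x+iy)-\mathbf 1_{x>0}|\le CX^{-2}.\tag{9}$$

Use (9) in this range, and use (7) on the remaining interval, which has length $2(\Lambda^4+sy^2)$. This proves property 3.

**Plateau.** For real $x\ge r$ we have $a\le sh-\frac12\sqrt\Lambda$, so $|\psi(x)|\le e^{-\sqrt\Lambda/2}$ by (5). Together with (8) for $V(-x)$, this gives the pointwise bound in property 2. For $|x|\ge2\Lambda^4$, (9) also gives $|F(x)-1|\le Cx^{-2}$. Therefore

$$\int_{|x|\ge r}|F-1|\,dx\le C\Lambda^4e^{-\sqrt\Lambda/2}+C\int_{\mathbb R}\min\big(e^{-\sqrt\Lambda/2},x^{-2}\big)\,dx\le Ce^{-\sqrt\Lambda/4}.\qquad∎$$

**Lemma A.8.** *There is a real function $f$ with $\|f\|_*\le1$ and $f^{(k)}(0)=0$ for $0\le k\le K$, such that*

$$f(x)\ge c\,\mathbf 1_{|x|\ge(1+\epsilon/2)R_K}-e^{-K}\qquad(x\in\mathbb R).$$

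*Proof.* We first smooth the edge of $F$, to keep its norm bounded. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ for $|t|\le1+\epsilon/8$ and $0$ for $|t|\ge1+\epsilon/4$. Let

$$u=\big(1-\chi(\cdot/R_K)\big)\star\gamma_1.$$

Then $u$ is entire, $0\le u\le1$ on $\mathbb R$, and $|u(z)|\le e^{y^2/2}$. Since $r\sim R_K$, we have $u\le Ce^{-cR_K^2}$ on $[-r,r]$. Also $u\to1$ uniformly on $|x|\ge(1+\epsilon/2)R_K$. Finally $\|u\|_*\le C$, because $w(\xi)e^{-\xi^2/2}$ is bounded and the $L^1$ norm of the Fourier transform of $\chi(\cdot/R_K)$ does not depend on $R_K$.

Let $v=u(F-1)$. Lemma A.7 gives

$$\|v\|_{L^1(\mathbb R)}\le Ce^{-\sqrt\Lambda/4},\qquad\int|v(x+iy)|\,dx\le C\Lambda^4e^{G(y)}.$$

Lemma A.6 with $N=5\log\Lambda$ shows that $\|v\|_*\to0$. So $f_0=uF=u+v$ satisfies $\|f_0\|_*\le C$. Moreover, $f_0\ge0$ on $\mathbb R$, and $f_0\ge1/2$ for $|x|\ge(1+\epsilon/2)R_K$. On the unit disc, $|f_0|\le Ce^{-K\Lambda^2}$.

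It remains to make the jet exactly zero. Let $\sum_{k\le K}p_kz^k$ be the Taylor polynomial of $f_0(z)e^{z^2/2}$, and put

$$q(z)=e^{-z^2/2}\sum_{k\le K}p_kz^k.$$

Then $q$ is real on $\mathbb R$ and has the same $K$-jet at $0$ as $f_0$. Cauchy's estimate gives $|p_k|\le Ce^{-K\Lambda^2}$. Since $|z|^k\le k!\,e^{|x|+|y|}$, Lemma A.6 gives $\|z^ke^{-z^2/2}\|_*\le Ck!$. Hence

$$\|q\|_*\le C(K+1)!\,e^{-K\Lambda^2}\le e^{-K}.$$

Take $f=(f_0-q)/C'$ for a sufficiently large constant $C'\ge1$. ∎

*Proof of Theorem 1(2).* Let $|\mathbf y|>(1+\epsilon)R_K$. A uniformly random unit vector $\mathbf e$ satisfies $|\mathbf e\cdot\mathbf y|\ge(1+\epsilon/2)R_K$ with probability at least some $c>0$ depending only on $m$ and $\epsilon$. By Fubini's theorem, some $\mathbf e$ satisfies

$$g\big(\{|\mathbf e\cdot\mathbf y|\ge(1+\epsilon/2)R_K\}\big)\ge c\,\tau_g((1+\epsilon)R_K).$$

Lemmas A.8 and A.5 now give $\Phi\in\mathcal S_K$, of width at most $K+3$, with

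$$g\star\Phi(0)\ge c\,\tau_g((1+\epsilon)R_K)-e^{-K}.$$

Any $\Pi$ has error at least $|g\star\Phi(0)|$ on one of $\pm\Phi$. If $\Pi$ is linear, the signed error is linear in the signal. Its absolute value is then at least $|g\star\Phi(0)|$ on one of the width-one networks of which $\Phi$ is a convex combination. ∎

## B Proof of Theorem 2

**Upper bound.** Take $h=\log_{L-1}(K/\log K)-C_0$. Then $h\sim\log_{L-1}K$ and $M_L(h)\le K/\log K$. By (2) and Lemma A.1,

$$E_K(g)\le e^{K/\log K}(\pi r/4h)^K.$$

This does not use the sign of $g$.

**Lower bound.** Fix a small $\eta>0$; constants may now depend on $\eta$ and $g$. Let $\Theta=\tanh(\pi\,\cdot/4)\star\gamma_\sigma$, with $\sigma$ so small that $\Theta'(0)>\pi/4-\eta$. The function $\Theta$ is entire, odd and real on $\mathbb R$, and $|\Theta(z)|\le e^{y^2/2\sigma^2}$. For $|y|\le1$ it is an average of real translates of $\tanh(\pi z/4)$, so $|\Theta|\le1$ there.

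Let $N\in\{K+1,K+2\}$ be even, let $h=(1+\eta)\log_{L-1}K$, and set

$$f(z)=\Theta(z/h)^Ne^{-z^2/2}.$$

Then $f\ge0$ on $\mathbb R$, and its $K$-jet at $0$ vanishes.

By (1), $G(h)/K\to\infty$. Also $G(y)/y^2$ increases for $y\ge C_2$, since $(\log G)'\ge1$ there and $C_2\ge2$. So for $|y|\ge h$,

$$N\log|\Theta(z/h)|\le\frac{Ny^2}{2\sigma^2h^2}\le\frac{G(y)}2.$$

For $|y|\le h$ the left side is at most $0$. Lemma A.6 therefore gives $\|f\|_*\le C$.

Choose a unit vector $\mathbf e$ with $g(\{\mathbf e\cdot\mathbf y\ge r-\eta\})>0$. Since $h\to\infty$, we have $\Theta(x/h)\ge(\pi/4-\eta)(r-\eta)/h$ for $r-\eta\le x\le r$. Lemmas A.5 and A.1, applied to $f/C$, give

$$E_K(g)\ge c\Big(\frac{(\pi/4-\eta)(r-\eta)}h\Big)^{N}.$$

Take $K$-th roots, let $K\to\infty$, and then let $\eta\to0$. ∎

## C Proof of Theorem 3

**Bounded responses.** Fix a smooth function $\kappa$, supported in $|\mathbf x|\le1/2$, with $\kappa(0)=1$. Put $\kappa_K=\kappa(\cdot/R_K)$ and write $\kappa_K(\mathbf x)=\int e^{i\boldsymbol\xi\cdot\mathbf x}\hat\kappa_K(\boldsymbol\xi)\,d\boldsymbol\xi$. Then $\int\hat\kappa_K=1$. Define

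$$H_K(\boldsymbol\xi)=\int H(\boldsymbol\xi+\boldsymbol\xi')\,\hat\kappa_K(\boldsymbol\xi')\,d\boldsymbol\xi'.$$

Since $\omega(H,t)\le(1+R_Kt)\,\omega(H,1/R_K)$, we have $\|H-H_K\|_\infty\le C\omega(H,1/R_K)$.

Let $\Phi\in\mathcal S_K$ and $v=\kappa_K\Phi$. By Fubini's theorem, $\int H_K\,d\mu_\Phi=\int H\hat v\,d\boldsymbol\xi$. With Lemma A.2, this gives

$$|T_H\Phi(0)|\le C\omega(H,1/R_K)+\|H\|_\infty\|\hat v\|_{L^1}.$$

Lemma A.3 with $\epsilon=1/2$ gives $\|v\|_{L^2}\le CR_K^{m/2}e^{-K^{1/4}}$. Lemma A.2 gives $\|v\|_{W^{2m,2}}\le CR_K^{m/2}$. By two applications of Cauchy–Schwarz on the Fourier side,

$$\|\hat v\|_{L^1}\le C\|v\|_{W^{m,2}}\le C\|v\|_{L^2}^{1/2}\|v\|_{W^{2m,2}}^{1/2}\le e^{-K^{1/5}}.$$

Lemma A.1 now gives the stated bound.

**General responses.** Suppose $|H|\le Ce^{t|\boldsymbol\xi|}$. Multiply $H$ by an even, continuous, compactly supported cutoff with values in $[0,1]$, equal to $1$ on $|\boldsymbol\xi|\le N$. The product is bounded and uniformly continuous, so its error tends to $0$. By Lemma A.2 with exponent $t+1$, the remainder contributes at most $Ce^{-N}$. Let $K\to\infty$, and then $N\to\infty$. ∎

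**The band-limited case.** Let $\mathcal W$ be a compact set of frequencies. Cut off $H$ outside a ball containing $\mathcal W$, and let $p$ be optimal for the resulting filter. For $\boldsymbol\xi\in\mathcal W$, Lemma A.4 writes $\cos(\boldsymbol\xi\cdot\mathbf x+\varphi)$ as an integral of members of $\mathcal S$, with total variation bounded in terms of $\mathcal W$. The integrand is continuous in $\theta$ for the norms $\|\cdot\|_t$ of Lemma A.2, so $T_H-p(\nabla)$ passes under the integral.

Varying $\varphi$ gives $|H(\boldsymbol\xi)-p(i\boldsymbol\xi)|\le C_{\mathcal W}E_K(T_H)$ on $\mathcal W$. Integrating against the spectrum of a signal band-limited to $\mathcal W$ yields the theorem of [1].

## D Proofs of Corollary 4 and Proposition 5

*Proof of Corollary 4.* Let $\Delta=\tau_g((1-\epsilon)R_K)+e^{-K^{\epsilon/2}}$, and write $j_\Phi=\nabla^{\le K}\Phi(0)$. By Lemma A.3 and homogeneity, $\int|\Phi|\,dg\le\Delta\|\Phi\|$ for every $\Phi\in\mathcal X$ with $j_\Phi=0$.

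The jet map has finite-dimensional image. It therefore has a linear right inverse $\iota$ on that image, with $\|\iota j\|\le A|j|$ for some $A$, which may depend on $K$. Decompose $\Phi=(\Phi-\iota j_\Phi)+\iota j_\Phi$. For $\Phi\in\mathcal S$ this gives

$$\int|\Phi|\,dg\le\Delta+A'|j_\Phi|,\qquad A'=(1+\Delta)A.$$

Applied to $(\Phi-\Psi)/2\in\mathcal S$, it yields

$$|T\Phi(0)-T\Psi(0)|\le2\Delta+A'|j_\Phi-j_\Psi|.$$

Hence the Lipschitz function

$$\Pi(j)=\Delta+\inf_{\Psi\in\mathcal S}\big(T\Psi(0)+A'|j-j_\Psi|\big)$$

satisfies $|\Pi(j_\Phi)-T\Phi(0)|\le\Delta$. Shift equivariance extends this to every $\mathbf x$. ∎

*Proof of Proposition 5.* By the chain rule, each $\partial^\alpha\Phi(0)$ is a fixed polynomial $P_\alpha(\mathbf v)$. The finite list $\mathbf v$ consists of the weights and of the sines and cosines of all pre-activations at $0$.

By Hilbert's basis theorem, the ideal generated by all the differences $P_\alpha(\mathbf v)-P_\alpha(\mathbf v')$ is generated by those with $|\alpha|\le K$, for some finite $K$. Two networks with the same $K$-jet at $0$ therefore have the same Taylor series. Being entire, they coincide.

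So $T\Phi(0)$ is a function $\Pi$ of the $K$-jet at $0$. The family is shift-invariant, and equivariance gives $T\Phi(\mathbf x)=\Pi(\nabla^{\le K}\Phi(\mathbf x))$ for every $\mathbf x$. ∎
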